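# Exact Regret and Valid Inference for Optimistic Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading term of the regret of Q-learning with Hoeffding bonuses in tabular episodic Markov decision processes (MDPs), and we show that its data support ordinary Wald confidence intervals. Such results are known for UCB in bandits, while gap-dependent analyses of Q-learning give only bounds. We prove that the regret, divided by the squared bonus scale, converges to a constant given by the unique solution of a deterministic system. For the standard bonus and $K$ episodes, the worst-case coefficient of $\log K$ is $\Theta(H^5SA/\Delta_{\min})$, a factor $H$ below the known upper bound. The constant depends on the learning history: renumbering two actions can change it by a factor of order $H^2SA$. Nevertheless, the plug-in estimator of a policy value is asymptotically normal under a coverage condition. This holds uniformly over the suboptimality gaps, including ties and near-ties.

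## 1 Introduction

Optimistic Q-learning is the basic model-free method for online reinforcement learning. It keeps one value estimate per state-action pair, adds an exploration bonus to each update, and acts greedily. We study UCB-Hoeffding (Jin et al., 2018), run for $K$ episodes on an MDP with $S$ states, $A$ actions and horizon $H$.

Yang et al. (2021) bounded its regret by $O(H^6SA\iota/\Delta_{\min})$, where $\iota$ is logarithmic in $K$ and $\Delta_{\min}$ is the smallest positive gap. Zhang et al. (2025b) refined this in terms of the individual gaps $\Delta_x$ and the set $Z_{\rm opt}$ of optimal pairs. More is known for bandits, where Han et al. (2024) identified the regret of UCB1 up to a factor $1+o(1)$. Table 1 lists these results. They lead to our first question:

> *What is the exact leading term of the regret of optimistic Q-learning?*

**Table 1.** Regret and inference guarantees, with lower-order terms omitted.

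| Work | Algorithm | Regret | Wald inference |
|---|---|---|---|
| Han et al. (2024) | UCB1 (bandits) | exact | ✓ |
| Yang et al. (2021) | UCB-Hoeffding | $O(H^6SA\iota/\Delta_{\min})$ | – |
| Zhang et al. (2025b) | UCB-Hoeffding | $O\big(H^5\iota(\sum_{\Delta_x>0}\Delta_x^{-1}+\lvert Z_{\rm opt}\rvert/\Delta_{\min})\big)$ | – |
| This work | UCB-Hoeffding | exact, and $O\big(H^3\iota(\sum_{\Delta_x>0}\Delta_x^{-1}+H\lvert Z_{\rm opt}\rvert/\Delta_{\min})\big)$ | ✓ |

The data gathered by a learner are often reused to evaluate other policies. Adaptive sampling can invalidate the usual confidence intervals, especially when actions are tied or nearly tied (Zhang et al., 2020; Hadad et al., 2021). UCB1 avoids this problem because it is *stable* in the sense of Lai and Wei (1982): its sample sizes are asymptotically deterministic (Khamaru and Zhang, 2024; Han et al., 2024). We know of no such result for optimistic Q-learning, which gives our second question:

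> *Are ordinary confidence intervals valid for data collected by optimistic Q-learning, without any assumption on the gaps?*

The bandit arguments do not transfer. The index of an arm depends only on that arm's samples, so the limiting counts solve a static equation. A Q-estimate averages next-state estimates as they stood at earlier visits. It therefore depends on when those visits occurred and on the visits to other pairs. Moreover, when the gaps vary with $K$, different counts are decided on very different time scales.

**Summary of Our Contributions.** We answer both questions.

**Exact Regret (Theorem 3.2).** With bonus $\beta/\sqrt N$, the regret is $(\Gamma+o(1))\beta^2$. The constant $\Gamma$ comes from a deterministic system, which also gives the limiting count of every pair that optimal policies avoid. Optimal actions need not be unique.

**Sharp Dependence on the Horizon (Theorem 3.3).** We improve the two terms of the fine-grained bound in Table 1 by factors $H^2$ and $H$, for every $K$, and give a matching worst-case example. In that example $\Gamma$ depends strongly on the numbering of the actions.

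**Valid Inference (Theorem 3.4).** Standardized sample means at covered pairs are asymptotically independent standard normal variables. Wald intervals for policy values have asymptotically correct coverage. Both statements hold along sequences of MDPs with arbitrary gaps.

**Technical Novelty and Contributions.** We approximate Q-learning by a monotone, noise-free surrogate at every time scale between $\beta^2$ and $K$ (Lemma 4.2). We show that the limit system is determined by any initial segment (Lemma 4.4). As a result, each final count can be predicted before more than a small fraction of its samples has been drawn (Lemma 5.1). This property is weaker than stability, and it suffices for normality.

## 2 Background and Problem Formulation

### 2.1 Preliminaries

**Tabular Episodic MDP.** There are $S$ states at each step $h\in\{1,\dots,H\}$. States at different steps are regarded as distinct, and the terminal state has value zero. Actions are numbered $1,\dots,A$. Initial states are i.i.d. with law $p_0$.

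A visit to the pair $x=(s,a)$ produces a reward $R\in[0,1]$ and a next state $S'$, drawn from a fixed joint law. Deterministic rewards are allowed. We write $P_x$ for the law of $S'$ and $P_xf=\sum_{s'}P_x(s')f_{s'}$. A *successor* of $x$ is a state in the support of $P_x$.

**Values, Gaps and Regret.** Let $V^\pi,Q^\pi$ and $V^*,Q^*$ be the usual value functions. Put $\Delta_x=V_s^*-Q_x^*$ and $Z_{\rm opt}=\{x:\Delta_x=0\}$. Episode $k$ uses the policy $\pi^k$ and visits the pairs $x_h^k=(s_h^k,a_h^k)$. Define
$$\mathrm{Regret}(K)=\sum_{k\le K}(V^*-V^{\pi^k})(s_1^k).$$
Let $N_x^k$ and $N_s^k$ count visits before episode $k$, and let $N_x=N_x^{K+1}$. The Bellman equations give $\mathbb E\,\mathrm{Regret}(K)=\mathbb E\sum_x\Delta_xN_x$.

**Paths.** A *path* is a sequence of pairs $x_j=(s_j,a_j)$, $j\le h$, with $p_0(s_1)>0$ and each $s_{j+1}$ a successor of $x_j$. A pair is *reachable* if it ends a path. It lies in the *optimal support* if it ends a path whose gaps are all zero.

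### 2.2 The Inference Problem

Fix a target policy $\pi$ and an initial state $s_0$. Let $d_x$ be the probability that $\pi$ visits $x$ when started at $s_0$. Let $\sigma_x^2$ be the variance of $R+V^\pi(S')$ at $x$.

The empirical MDP assigns to each visited pair the empirical law of its observations, and to each unvisited pair an arbitrary law. Let $\hat V^\pi,\hat d_x,\hat\sigma_x$ be the corresponding quantities in that MDP. The Wald interval is centered at $\hat V^\pi(s_0)$ and uses the standard error
$$\widehat{\rm se}=\Big(\sum_{x:N_x>0}\hat d_x^{\,2}\hat\sigma_x^2/N_x\Big)^{1/2}.$$
It makes no correction for adaptivity.

## 3 Performance Guarantees

### 3.1 UCB-Hoeffding Algorithm

The algorithm has a bonus scale $\beta\ge1$ and a cap $\Lambda\ge H$. Every $Q_x$ starts at $\Lambda$, and $V_s=\min\{\Lambda,\max_aQ_{s,a}\}$. At state $s$ the algorithm plays the lowest-numbered maximizer of $Q_{s,a}$. On the $N$-th visit to $x$ it sets
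$$Q_x\leftarrow(1-\eta_N)Q_x+\eta_N\big(R+V_{S'}+\beta/\sqrt N\big),\qquad \eta_N=\frac{H+1}{H+N}.$$
We write $Q^k,V^k$ for the estimates before episode $k$, and put
$$\alpha=H+1,\qquad \rho=\frac{\alpha}{\alpha-1/2}.$$

The standard choice is $\Lambda=H$ and $\beta^2\asymp H^3\iota$, where $\iota=\log(2SAHK/p)$ and $p$ is a failure probability. In asymptotic statements $S,A,H,\Lambda$ are fixed, $K\to\infty$, and we assume only
$$\beta^2/\log\log K\to\infty,\qquad \beta^2/K\to0. \tag{1}$$

### 3.2 Exact Regret

The following system describes rescaled counts $n_x$ and excess values $v_s$. We state it with general parameters because we use it at several time scales.

**Definition 3.1 (Limit system).** Take $p_0$ and $P$, numbers $\delta_x\in[0,\infty]$ with $\min_a\delta_{s,a}=0$, caps $c_s>0$ that are all finite or all infinite, and $\tau\in(0,\infty]$. A pair is *active* if it ends a path on which every $\delta$ is finite. A state is active if it has an active pair.

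A *solution* consists of functions $n_x$ and $v_s$, indexed by the active pairs and states. Each $n_x$ is nondecreasing and 1-Lipschitz on $[0,\tau)$, with $n_x(0)=0$. Each $v_s$ is finite, nonnegative, nonincreasing and locally Lipschitz on $(0,\tau)$, and on $[0,\tau)$ if the caps are finite. Set
$$q_x(t)=-\delta_x+\frac{\rho}{\sqrt{n_x(t)}}+\frac1{n_x(t)^\alpha}\int_0^tP_xv(u)\,d\big(n_x(u)^\alpha\big), \tag{2}$$
with $q_x(t)=\infty$ if $n_x(t)=0$. For $0<t<\tau$ we require:

- **(L1)** $n_s(t):=\sum_an_{s,a}(t)$ equals $tp_0(s)$ at step 1 and $\sum_xn_x(t)P_x(s)$ at later steps.
- **(L2)** $v_s(t)=\min\{c_s,q_{s,a}(t)\}$ for every active $(s,a)$.
- **(L3)** If $a<a'$ are active at $s$ and $n_{s,a'}(t)>0$, then $q_{s,a}(t)\le c_s$.

We write $n_x(\tau)=\lim_{t\uparrow\tau}n_x(t)$. Since $v$ is nonincreasing, every solution satisfies
$$q_x(t)\ge-\delta_x+\rho\,n_x(t)^{-1/2}+P_xv(t). \tag{3}$$

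**Theorem 3.2.** Fix an MDP with $\max_sV_s^*<\Lambda$, and assume (1). The limit system with $\delta_x=\Delta_x$, $c_s=\Lambda-V_s^*$ and $\tau=\infty$ has exactly one solution, and the following limits hold in probability.

(a) For every reachable $x$ outside the optimal support, $N_x/\beta^2\to n_x(\infty)<\infty$.

(b) With the sum taken over reachable suboptimal pairs,
$$\frac{\mathrm{Regret}(K)}{\beta^2}\to\Gamma:=\sum_x\Delta_x\,n_x(\infty). \tag{4}$$
If $\beta^2\ge2H^3\log K$, then also $\mathbb E\,\mathrm{Regret}(K)/\beta^2\to\Gamma$.

(c) If the optimal action is unique at every state of the optimal support, then $N_x/K$ converges to the probability that an optimal policy visits $x$.

For $\Lambda=H$, the hypothesis excludes only MDPs in which some policy earns reward 1 at all $H$ steps almost surely from some first-step state. For $H=1$, the system gives $n_x(\infty)=16/(9\Delta_x^2)$. For longer horizons, the integral in (2) retains values from earlier times. The next theorem shows how large their effect can be.

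**Theorem 3.3.** (a) If $\beta^2\ge H^3\iota$, then for every MDP and every $K$, with probability at least $1-p$,
$$\sum_x\Delta_xN_x\le O\Big(\beta^2\sum_{\Delta_x>0}\frac1{\Delta_x}+\beta^2\frac{H|Z_{\rm opt}|}{\Delta_{\min}}+SAH\Lambda\Big),$$
with an absolute constant. In particular, $\Gamma=O(H^2SA/\Delta_{\min})$.

(b) Let $\Lambda=H\ge2$, $A\ge2$ and $0<\Delta\le1/2$. There is an MDP with a single suboptimal pair, of gap $\Delta$, with the following property. If the suboptimal action is numbered first, then $\Gamma\ge\frac49(H-1)^2SA/\Delta$. If it is numbered last, then $\Gamma\le6/\Delta$.

For the standard bonus, the worst-case coefficient of $\log K$ is therefore $\Theta(H^5SA/\Delta_{\min})$. Part (b) also shows that stability can fail. If $(H-1)^2SA\ge14$ and the actions are numbered at random, then the count of the suboptimal pair, divided by $\beta^2$, has a nondegenerate limit.

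### 3.3 Valid Inference

Fix $\kappa\in(0,1)$. We use two conditions.

**(I) Regularity.** An MDP is *$\kappa$-regular* if all nonzero entries of $p_0$ and $P$ are at least $\kappa$, and $V_s^*\le\Lambda-\kappa$ for all $s$.

**(II) Coverage.** Along a path $x_1,\dots,x_h$, define
$$D_1=0,\qquad D_{j+1}=\frac{D_j+\Delta_{x_j}}{P_{x_j}(s_{j+1})}.$$
A pair is *$\kappa$-covered* if it ends a path with $V^*_{s_j}+D_j\le\Lambda-\kappa$ for all $j\le h$.

Neither condition bounds the gaps from below. In a $\kappa$-regular MDP, every action at a state of the optimal support is $\kappa$-covered. If $\Lambda\ge2H^2\kappa^{-H}$, then every reachable pair is $\kappa$-covered.

Some coverage condition is needed. Suppose a state is entered only through one suboptimal pair, with sufficiently small probability. By Lemma 4.1(c) below, with probability tending to one it gets fewer than $\beta^2/(4\Lambda^2)$ visits. The estimate of its first action then stays above $\Lambda$, so its other actions are never tried.

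**Theorem 3.4.** Assume (1), and let $\mathcal M_K$ be any sequence of $\kappa$-regular MDPs.

(a) Let $\mathcal Y$ be a set of pairs that are $\kappa$-covered in every $\mathcal M_K$. For $x\in\mathcal Y$, let $f_x(R,S')$ have mean 0 and variance 1 at $x$. The functions may depend on $K$ but are uniformly bounded. If $(R_{x,i},S_{x,i})$ is the $i$-th observation at $x$, then
$$\Big(N_x^{-1/2}\sum_{i\le N_x}f_x(R_{x,i},S_{x,i})\Big)_{x\in\mathcal Y}\Rightarrow\mathcal N(0,I).$$

(b) Let the target policy $\pi$ depend on $K$. Suppose every pair with $d_x>0$ is $\kappa$-covered and has $d_x\ge\kappa$ and $\sigma_x\in\{0\}\cup[\kappa,\infty)$. Suppose also that one of these pairs has $\sigma_x>0$. Then
$$\frac{\hat V^\pi(s_0)-V^\pi(s_0)}{\widehat{\rm se}}\Rightarrow\mathcal N(0,1). \tag{5}$$

Because the sequence is arbitrary, the coverage probability of the Wald interval converges uniformly over this class. Gaps equal to $0$, $K^{-1/2}$ or $\beta K^{-1/2}$ are all allowed. By conditioning, the theorem also holds for a random numbering of the actions drawn independently of the data.

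## 4 Identifying the Regret Constant in (4)

### 4.1 Bounding the Estimation Error

For each pair $x$, draw in advance an i.i.d. *stack* $(R_{x,i},S_{x,i})_{i\ge1}$. The $i$-th visit to $x$ reads the $i$-th entry, and we write $k_i$ for the episode of that visit. An *outcome* is a realization of the stacks and the initial states, with every entry in its support.

Put $\xi_{x,i}=R_{x,i}+V^*(S_{x,i})-Q_x^*$ and $\eta_i^N=\eta_i\prod_{j=i+1}^N(1-\eta_j)$. For $N=N_x^k\ge1$, unrolling the update gives
$$Q_x^k-Q_x^*=\sum_{i\le N}\eta_i^N\Big[\frac\beta{\sqrt i}+\xi_{x,i}+(V^{k_i}-V^*)(S_{x,i})\Big]. \tag{6}$$

Let $\mathcal E$ be the event that $|\sum_{i\le N}\eta_i^N\xi_{x,i}|\le\beta/\sqrt N$ for all $x$ and all $N\le K$.

Under (1), choose $\varepsilon=\varepsilon_K\to0$ with $\varepsilon^2\beta^2/\log\log K\to\infty$. Let $\mathcal G$ be the event that, for all $x$, $s$ and $N\le K$, each of
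$$\sum_{i\le N}\xi_{x,i},\qquad\sum_{i\le N}\big(\mathbb I[S_{x,i}=s]-P_x(s)\big),\qquad\sum_{k\le N}\big(\mathbb I[s_1^k=s]-p_0(s)\big)$$
has absolute value at most $\varepsilon\beta\sqrt N$. Lemma B.2 shows that $\mathbb P(\mathcal G)\to1$ and that $\mathcal G\subseteq\mathcal E$ for large $K$.

**Lemma 4.1.** On $\mathcal E$, the following hold with a constant $C=C(S,A,H,\Lambda)$.

(a) $0\le Q_x^k-Q_x^*\le C\beta/\sqrt{\max\{N_x^k,1\}}$ and $V^k\ge V^*$.

(b) For every step $h$ and every set $I$ of episodes, $\sum_{k\in I}(V^k-V^*)(s_h^k)\le C\beta\sqrt{|I|}$.

(c) If $\Delta_x>0$, then $N_x\le C\beta^2/\Delta_x^2$.

### 4.2 Passing to the Limit at an Arbitrary Scale

A *scaled sequence* consists, along some sequence $K\to\infty$, of $\kappa$-regular MDPs, outcomes in $\mathcal G$, and scales $L$ with $\beta^2\le L\le K$. Passing to a subsequence, we assume that the supports and the sets of optimal actions are constant, that $p_0$ and $P$ converge, and that
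$$\delta_x^K:=\frac{\sqrt L\,\Delta_x}\beta\to\delta_x,\qquad c_s^K:=\frac{\sqrt L(\Lambda-V_s^*)}\beta\to c_s,\qquad\frac KL\to\tau.$$
These limits are valid parameters for Definition 3.1. If the caps are finite, then $L=O(\beta^2)$, $\tau=\infty$, and every reachable pair is active.

For active pairs and states, define $n_x^k=N_x^k/L$, $n_s^k=N_s^k/L$, and
$$q_x^k=\frac{\sqrt L(Q_x^k-V_s^*)}\beta,\qquad v_s^k=\min\Big\{c_s^K,\max_{a\text{ active}}q_{s,a}^k\Big\}.$$

The surrogate uses the actual visit times but removes the noise. Define it backward in the step by
$$\bar q_x^k=-\delta_x^K+\frac\rho{\sqrt{n_x^k}}+\sum_{i\le N_x^k}\eta_i^{N_x^k}P_x\bar v^{k_i},\qquad\bar v_s^k=\min\Big\{c_s^K,\max_{a\text{ active}}\bar q_{s,a}^k\Big\}, \tag{7}$$
with $\bar q_x^k=\infty$ before the first visit.

**Lemma 4.2.** Let $x=(s,a)$ be active and fix $z>0$.

(a) The sum in (7) is nonincreasing in $k$ after the first visit. The values $\bar v_s^k$ are nonnegative and nonincreasing in $k$.

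(b) For each successor $s'$ of $x$, both $v_{s'}^{k_i}$ and $\bar v_{s'}^{k_i}$ are at most $C(1+\sqrt{L/i})$.

(c) $q_x^k-\bar q_x^k\to0$ uniformly over $k$ with $n_x^k\ge z$.

(d) Uniformly over $k$ with $n_s^k\ge z$, and over all $k$ if the caps are finite,
$$v_s^k-\bar v_s^k\to0,\qquad\min\{c_s^K,\bar q_x^k\}-\bar v_s^k\to0,\qquad\bar v_s^{k}-\bar v_s^{k+1}=O(1/L).$$

The next lemma takes the limit. It also controls the episodes after every fixed multiple of $L$, which make up almost the whole run when $K/L\to\infty$.

**Lemma 4.3.** Every scaled sequence has a subsequence along which $(n^{\lfloor Lt\rfloor+1},\bar v^{\lfloor Lt\rfloor+1})$ converges, locally uniformly on $(0,\tau)$, to a solution. Along this subsequence:

(a) $N_x/L\to n_x(\tau)$ for active $x$, and $N_x/L\to0$ for inactive $x$.

(b) If $\tau=\infty$, then $v_s(\infty)=0$ whenever $p_0(s)>0$. Moreover, $n_x(\infty)=\infty$ exactly when $x$ ends a path on which every $\delta$ is zero.

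(c) If $x$ is active and is $\kappa$-covered for every $K$, then $n_x(\tau)>0$.

**Lemma 4.4.** Two solutions with the same parameters that agree on $(0,t_0]$, for some $t_0>0$, agree on $(0,\tau)$. If the caps are finite, there is at most one solution.

Theorem 3.2 follows by taking $L=\beta^2$ for (a) and (b), and $L=K$ for (c). Appendix C gives the proofs.

## 5 Establishing the Normal Limit (5)

### 5.1 Predicting the Number of Visits

For a reachable pair $x$, let $g_x$ be the minimum, over paths ending at $x$, of the largest gap on the path. Define
$$L_x=\min\big\{K,\ \beta^2/\min\{g_x,1\}^2\big\},$$
with $L_x=K$ if $g_x=0$.

**Lemma 5.1.** Let $x$ be $\kappa$-covered along a sequence of $\kappa$-regular MDPs. Let $L\in[\beta^2,K]$ satisfy $L\asymp L_x$.

(a) There is $b\in(0,1)$ such that $bL\le N_x\le L/b$ on $\mathcal G$ for large $K$.

(b) Fix $t_0\in(0,1)$. If two outcomes in $\mathcal G$ produce the same first $\lfloor t_0L\rfloor$ episodes, then their final counts at $x$ differ by $o(L)$, uniformly over such outcomes.

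### 5.2 Proof Sketch of Theorem 3.4

Group the pairs by the order of $L_x$. For a group with scale $L$, resample all stack entries beyond index $t_0L$ and rerun the algorithm. By Lemma 5.1, the counts in that group change by only $o(L)$.

The new counts are independent of the original entries beyond index $t_0L$. Conditionally on them, the classical central limit theorem applies to those entries. The earlier entries contribute $O(\sqrt{t_0})$ to each standardized sum. We treat the groups from the largest scale to the smallest and then let $t_0\to0$. Appendix E gives the full proof.

## 6 Conclusion

We identified the leading regret constant of UCB-Hoeffding and its worst-case order. We also proved that Wald inference from its data is valid uniformly over the gaps.

The limit theorems do not come with rates, and their uniformity requires nonzero transition probabilities to stay bounded below. We do not determine whether the proportions of visits to tied optimal actions converge. None of our results depends on that question.

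---

**Organization of the appendix.** Appendix A discusses earlier work and the sources of our techniques. Appendix B collects elementary estimates. Appendices C, D and E prove Theorems 3.2, 3.3 and 3.4, together with their lemmas.

## A Related Work

**Precise Analysis of Bandit Algorithms.** Kalvit and Zeevi (2021), Khamaru and Zhang (2024) and Han et al. (2024) characterize the counts of UCB. The last of these compares the algorithm with a noiseless continuous-time version and is the closest predecessor of our work. Yan and Zhong (2026) prove stability for optimistic variants of Thompson sampling. Proving convergence through compactness and a limit system is the fluid-limit method of queueing theory (see Dai, 1995).

**Gap-Dependent Q-Learning.** The recursion (6) and the optimism argument come from Jin et al. (2018). Theorem 3.3(a) builds on the weighted error sums of Yang et al. (2021) and on the separation of optimal and suboptimal pairs by Zhang et al. (2025b). Our improvement comes from using one family of weights for all steps, combined by a maximum. Simchowitz and Jamieson (2019) showed that optimistic algorithms can incur a term of order $S/\Delta_{\min}$. Zhang et al. (2026) study variance-based bonuses, which we do not treat.

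**Visit Counts.** Zhang et al. (2025a, Lemmas 5.1 and 5.2) charge visits outside the optimal support to earlier suboptimal actions. They deduce that the counts of federated Q-learning follow the optimal visiting probabilities when these are unique. We use this charging argument at every scale. Theorem 3.2(c) is the analogue of their conclusion for UCB-Hoeffding.

**Inference in Reinforcement Learning.** Syrgkanis and Zhan (2023) obtain normality by adaptively reweighting the data. Rubtsov et al. (2026) prove Gaussian approximations for Q-learning iterates under a fixed sampling chain. Our treatment of random sample sizes follows Anscombe (1952) and Rényi (1960).

## B Technical Lemmas

**Lemma B.1.** The weights $\eta_i^N$ increase in $i$, are at most $\alpha/N$, and sum to one over $i\le N$. They satisfy
$$\frac1{\sqrt N}\le\sum_{i\le N}\frac{\eta_i^N}{\sqrt i}\le\frac2{\sqrt N},\qquad\sum_{N\ge i}\eta_i^N=1+\frac1H.$$
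As $N\to\infty$, $\max_i|N\eta_i^N-\alpha(i/N)^{\alpha-1}|\to0$ and $\sqrt N\sum_i\eta_i^N/\sqrt i\to\rho$.

*Proof.* The displayed relations are in Lemma 4.1 of Jin et al. (2018). The other claims follow from
$$\eta_i^N=\alpha\,\frac{i(i+1)\cdots(i+H-1)}{N(N+1)\cdots(N+H)}$$
and $\int_0^1\alpha u^{\alpha-3/2}du=\rho$. ∎

**Lemma B.2.** We have $\mathbb P(\mathcal E^c)\le2SAHKe^{-\beta^2/H^3}$. Under (1), $\mathbb P(\mathcal G)\to1$ uniformly over MDPs. On $\mathcal G$,
$$\Big|\sum_{i\le N}\eta_i^N\xi_{x,i}\Big|\le\frac{2\alpha\varepsilon\beta}{\sqrt N}. \tag{8}$$

*Proof.* Each $\xi_{x,i}$ is centered and lies in an interval of length $H$. Also $\sum_i(\eta_i^N)^2\le2H/N$. Hoeffding's inequality and a union bound give the first claim.

For the second, apply Hoeffding's maximal inequality on each block $2^j\le N<2^{j+1}$. Each sum violates its bound on each block with probability at most $2e^{-\varepsilon^2\beta^2/H^2}$, and there are $O(\log K)$ blocks.

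Summation by parts gives (8), since the weights increase and are at most $\alpha/N$. ∎

## C Proof of Theorem 3.2

### C.1 Proof of Lemma 4.1

On $\mathcal E$, the bonus term in (6) is at least the absolute value of the noise term. Induction on $k$ gives $Q^k\ge Q^*$ and $V^k\ge V^*$. The played pair $x=x_h^k$ therefore satisfies
$$0\le(V^k-V^*)(s_h^k)\le Q_x^k-Q_x^*-\Delta_x. \tag{9}$$

We prove the upper bounds in (a) and (b) backward in $h$. Part (b) is trivial at step $H+1$. Given (b) at step $h+1$, equation (6) bounds the error at step $h$ by
$$3\beta/\sqrt N+(\alpha/N)\,C\beta\sqrt N.$$
The error at an unvisited pair is at most $\Lambda$. This proves (a) at step $h$.

The counts of a given pair at its different visits are distinct. Summing (9) over $I$ therefore gives at most $SA\cdot C\beta(1+2\sqrt{|I|})$, which proves (b) at step $h$.

Finally, (9) and (a) at the last visit to $x$ give (c). ∎

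### C.2 Proof of Lemma 4.2

From here on $K$ is large, and constants may depend on the scaled sequence. By (6), (8) and Lemma 4.1, every visited active pair satisfies
$$\frac1{2\sqrt{n_x^k}}\le q_x^k+\delta_x^K\le\frac C{\sqrt{n_x^k}}. \tag{10}$$
We first record four facts.

**Fact 1.** *Only $o(L)$ episodes contain an inactive pair.*

Each such episode contains a pair with $\delta_x=\infty$. Lemma 4.1(c) bounds the count of that pair by $CL/(\delta_x^K)^2=o(L)$.

**Fact 2.** *There is $C_1$ such that $N_s^k\ge C_1\beta^2$ implies $n_x^k\ge\min\{n_s^k,1\}/C$ for every active $x$ at $s$.*

Consider the most played action at $s$ before episode $k$. At its last play, in an episode $k'<k$, its count was at least $N_s^k/(2A)$. Hence, for large $C_1$,
$$\max_aQ_{s,a}^{k'}\le V_s^*+C\beta/\sqrt{N_s^k}<\Lambda.$$
So $x$ had been visited before $k'$, and (10) gives $1/(2\sqrt{n_x^{k'}})\le\delta_x^K+C/\sqrt{n_s^k}$.

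**Fact 3.** *Fix $z'>0$. If $i\ge z'\beta^2$ and $s'$ is a nonterminal successor of $x$, then $N_{s'}^{k_i}\ge\kappa i/2$.*

Indeed, on $\mathcal G$ this count is at least $\kappa(i-1)-\varepsilon\beta\sqrt i$.

**Fact 4.** *There is $z_0>0$ such that, for $k$ in the range of part (d), each active $x$ at $s$ satisfies either $n_x^k\ge z_0$ or $\min\{q_x^k,\bar q_x^k\}\ge c_s^K$.*

For infinite caps, $L/\beta^2\to\infty$ and Fact 2 gives the first alternative. For finite caps, small counts give the second alternative, by (10), (7) and $\bar v\ge0$. An unvisited pair has $q_x^k=c_s^K$.

**Proof of (a).** Argue backward in the step. If $a_i$ is nonincreasing, then so is $A_N=\sum_i\eta_i^Na_i$, because $A_{N+1}$ is a convex combination of $A_N$ and $a_{N+1}\le A_N$. Thus $\bar q$ and $\bar v$ are nonincreasing. An optimal action has $\bar q\ge0$, so $\bar v\ge0$.

**Proof of (b).** We show backward in the step that
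$$v_s^k,\ \bar v_s^k\le C\big(1+(n_s^k)^{-1/2}\big). \tag{11}$$
Assume (11) at the next step. For $i\ge\beta^2$, Fact 3 gives (b). For $i<\beta^2$, part (b) holds because the cap is at most $\Lambda\sqrt L/\beta\le\Lambda\sqrt{L/i}$.

Substituting (b) in (7) gives $\bar q_x^k\le C(1+(n_x^k)^{-1/2})$. By (10), the same bound holds for $q_x^k$. If $N_s^k\ge C_1\beta^2$, Fact 2 now gives (11). Otherwise the cap itself is at most $C/\sqrt{n_s^k}$.

These bounds also show that one visit changes $\bar q_x$ by $O(1/L)$ whenever $n_x^k$ is bounded below.

**Proof of (c) and (d).** We again argue backward in the step. Put $N=N_x^k\ge zL$ and $w^k=\sqrt L(V^k-V^*)/\beta$. By (6), (8) and Lemma B.1,
$$q_x^k-\bar q_x^k=o(1)+\sum_{i\le N}\eta_i^N(w^{k_i}-v^{k_i})(S_{x,i})+\sum_{i\le N}\eta_i^N\big(v^{k_i}(S_{x,i})-P_x\bar v^{k_i}\big).$$

In the first sum, $0\le v\le w$, and $v=w$ unless the next action of that episode is inactive. By Fact 1 and Lemma 4.1(b), this sum is at most $(\alpha/N)\,C\sqrt{L\cdot o(L)}=o(1)$.

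For the second sum, fix $z'<\min\{z,1\}$. By (b), the terms with $i\le z'L$ contribute at most $C\sqrt{z'}/z$ in absolute value. In the other terms, Fact 3 and the induction hypothesis allow us to replace $v$ by $\bar v$ at a cost $o(1)$. What remains is
$$\sum_{s'}\sum_{z'L<i\le N}\eta_i^N\bar v_{s'}^{k_i}\big(\mathbb I[S_{x,i}=s']-P_x(s')\big).$$
The coefficients are products of an increasing sequence bounded by $\alpha/N$ and a nonincreasing sequence bounded by $C/\sqrt{z'}$. Their maximum and total variation are therefore at most $C/(N\sqrt{z'})$. Summation by parts on $\mathcal G$ bounds the display by
$$C\varepsilon\beta/\sqrt{Nz'}\le C\varepsilon/\sqrt{zz'}.$$
Letting $K\to\infty$ and then $z'\to0$ proves (c).

The first claim of (d) follows from (c) and Fact 4. The third follows from Fact 4 and the one-visit bound.

For the second claim, note that $\min\{c_s^K,\bar q_x^k\}\le\bar v_s^k$ by definition. Equality holds if $n_x^k<z_0$, by Fact 4. Otherwise, let $k'<k$ be the last episode in which $x$ was played. Greediness gives $\min\{c_s^K,q_x^{k'}\}=v_s^{k'}$, and both $n_x^{k'}$ and $n_s^{k'}$ are at least $z_0/2$. Therefore
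$$\min\{c_s^K,\bar q_x^k\}=\bar v_s^{k'}+o(1)\ge\bar v_s^k+o(1).\qquad∎$$

### C.3 Proof of Lemma 4.3

**Convergence.** The rescaled counts have increments at most $1/L$, so a subsequence converges locally uniformly. The event $\mathcal G$ and Fact 1 give (L1).

If the caps are infinite, (L1) and Fact 2 show, forward in the step, that every active state has $n_s(t)>0$ for $t>0$. For either type of cap, (11) and Lemma 4.2(d) then allow us to apply the Arzelà–Ascoli theorem to $\bar v$. The limit has the regularity required in Definition 3.1.

Suppose $n_x(t)>0$, and put $N=N_x^{\lfloor Lt\rfloor+1}$. Consider the measure that places mass $\eta_i^N$ at time $k_i/L$. By Lemma B.1, its distribution function converges to $(n_x(u)/n_x(t))^\alpha$. The integrand $P_x\bar v$ converges uniformly on every interval $[u_0,t]$ with $u_0>0$. The visits before time $u_0$ contribute $O(\sqrt{u_0})$, by Lemma 4.2(b). Hence $\bar q_x$ converges to (2). If $n_x(t)=0$, it tends to infinity. Lemma 4.2(d) now gives (L2).

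Condition (L3) is trivial for infinite caps. For finite caps, consider the first play of $a'$. The tie-breaking rule forces $Q_{s,a}<\Lambda$ at that time for every $a<a'$. Fact 4 and Lemma 4.2(c) give $\bar q_{s,a}\le c_s+o(1)$, and monotonicity preserves this afterwards. This proves (L3).

Passing to the limit in (10), we also obtain
$$0\le v_s(t)\le q_x(t)\le-\delta_x+C/\sqrt{n_x(t)}. \tag{12}$$

**Proof of (a) and (b).** Fact 1 handles inactive pairs. If $\tau<\infty$, part (a) follows because at most $K-\lfloor Lt\rfloor$ episodes remain after time $t$.

Let $\tau=\infty$. Call a pair *core* if it ends a path on which every $\delta$ is zero, and call its state core as well.

Suppose $n_s(t)\to\infty$. Then some action at $s$ has a diverging count, so (12) gives $v_s(t)\to0$. By (L2), eventually $q_x(t)=v_s(t)$ for every active $x$ at $s$. If $\delta_x=0$, then (3) forces $n_x(t)\to\infty$. By forward induction from step 1, all core counts diverge and all core values tend to zero. Since counts are nondecreasing, (a) holds for core pairs.

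Next, let $x$ be at a core state, with $0<\delta_x<\infty$. By (12), $n_x(\infty)<\infty$. Also $q_x(t)\to0$, so $n_x(t)>0$ for large $t$. Fix such a $t$, and suppose the last play of $x$ is in an episode $k>Lt$. Optimism and Lemma 4.2(a,c) give
$$0\le q_x^k\le q_x(t)-\rho\,n_x(t)^{-1/2}+\rho\,(n_x^k)^{-1/2}+o(1).$$
Whether or not such a play occurs, it follows that
$$\rho\,\big(\limsup N_x/L\big)^{-1/2}\ge\rho\,n_x(t)^{-1/2}-q_x(t).$$
Letting $t\to\infty$ gives $\limsup N_x/L\le n_x(\infty)$. The reverse inequality holds because counts are nondecreasing.

Finally, in any episode, the first non-core pair lies at a core state and has $\delta>0$. By the preceding paragraph and Fact 1, the number of episodes after time $t$ that contain a non-core pair, divided by $L$, has a limit superior that vanishes as $t\to\infty$. Thus every non-core active pair satisfies $N_x/L\to n_x(\infty)<\infty$.

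**Proof of (c).** For infinite caps, $q_x=v_s$ is finite, so $n_x>0$.

For finite caps, pass to a further subsequence with a fixed covering path and with $\sqrt LD_j/\beta\to e_j$. Then
$$e_1=0,\qquad e_j<c_{s_j},\qquad e_{j+1}=\frac{e_j+\delta_{x_j}}{P_{x_j}(s_{j+1})}.$$
We claim that $v_{s_j}(\infty)\le e_j$ for all $j$. This holds for $j=1$ by (b). If it holds for $j$, then (L2) gives $q_{s_j,a}(t)=v_{s_j}(t)$ for all $a$ and all large $t$. So every action at $s_j$ has a positive count, and (3) gives the claim for $j+1$. ∎

### C.4 Proof of Lemma 4.4

Let $(n,v)$ and $(\tilde n,\tilde v)$ be two solutions. For finite caps, take $t_0=0$. Fix $T\in(t_0,\tau)$.

On $[t_0,T]$ the values are bounded and Lipschitz. By (3), there is $z_0>0$ such that, in either solution, $q_x=v_s$ implies $n_x\ge z_0$. Put
$$D(t)=\max_x|n_x(t)-\tilde n_x(t)|+\max_s|v_s(t)-\tilde v_s(t)|,\qquad I(t)=\int_{t_0}^tD(u)\,du.$$

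**Step 1: one pair.** Integration by parts gives
$$\int_0^tP_x\tilde v\,d\tilde n_x^\alpha-\int_0^tP_xv\,dn_x^\alpha=P_xv(t)\,(\tilde n_x^\alpha-n_x^\alpha)(t)+\int_{t_0}^tP_x(\tilde v-v)\,d\tilde n_x^\alpha-\int_{t_0}^t(\tilde n_x^\alpha-n_x^\alpha)\,dP_xv.$$
The last two integrals are $O(I(t))$, because their integrators are Lipschitz. Define
$$m=\int_0^tP_xv\,dn_x^\alpha-n_x(t)^\alpha P_xv(t),\qquad\varphi(z)=-\delta_x+P_xv(t)+\rho z^{-1/2}+mz^{-\alpha}.$$
Monotonicity of $v$ gives $m\ge0$. Also $m\le C$: this is immediate for finite caps and follows from $q_x=v_s$ for infinite caps. Hence $-C\le\varphi'\le-1/C$ on $[z_0/2,T]$.

If both counts are at least $z_0/2$, then $q_x=\varphi(n_x)$ and $\tilde q_x=\varphi(\tilde n_x)+O(I)$. In that case, for some constant $C_2$,
$$|\tilde q_x-q_x|\le C\big(|\tilde n_x-n_x|+I\big),\qquad|\tilde n_x-n_x|>C_2I\ \Longrightarrow\ (\tilde q_x-q_x)(\tilde n_x-n_x)<0. \tag{13}$$

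**Step 2: one state.** We suppress $s$ in the pair indices. Suppose two actions satisfy
$$\tilde n_a-n_a>C_2I,\qquad n_{a'}-\tilde n_{a'}>C_2I.$$
Exchanging the two solutions if necessary, assume $a<a'$.

Since $n_{a'}>0$, conditions (L3) and (L2) give $q_a=v_s$. Hence $\tilde n_a>n_a\ge z_0$, and (13) yields
$$\tilde v_s\le\tilde q_a<q_a=v_s\le c_s.$$
Then (L2) gives $\tilde q_{a'}=\tilde v_s$, so $n_{a'}>\tilde n_{a'}\ge z_0$. Now (13) yields $v_s\le q_{a'}<\tilde q_{a'}=\tilde v_s$, a contradiction.

The differences $\tilde n_a-n_a$ are therefore all at most $C_2I$ or all at least $-C_2I$. Thus
$$\max_a|\tilde n_a-n_a|\le|\tilde n_s-n_s|+AC_2I.$$
By (L1) and forward induction, $\max_x|\tilde n_x-n_x|\le CI$.

**Step 3: the values.** By symmetry, suppose $v_s<\tilde v_s$. Then $v_s<c_s$, so any active action has $q_a=v_s$ and $n_a\ge z_0$.

If $\tilde n_a\ge z_0/2$, then (13) gives $\tilde v_s-v_s\le\tilde q_a-q_a\le CI$. Otherwise $|\tilde n_a-n_a|\ge z_0/2$, and boundedness of the values gives $\tilde v_s-v_s\le C|\tilde n_a-n_a|\le CI$.

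We have shown that $D\le CI$ on $[t_0,T]$. Grönwall's inequality gives $D=0$. ∎

### C.5 Completing the Proof

The fixed MDP is $\kappa$-regular for some $\kappa$. Take $L=\beta^2$. Lemma 4.3 gives existence of a solution, and Lemma 4.4 gives uniqueness.

Let $x$ be reachable and outside the optimal support. Every sequence of outcomes in $\mathcal G$ has a subsequence along which $N_x/\beta^2\to n_x(\infty)<\infty$. The convergence is therefore uniform on $\mathcal G$, which proves (a).

For (b), put $Y_k=\sum_h\Delta_{x_h^k}\in[0,H^2]$ and $G_k=(V^*-V^{\pi^k})(s_1^k)$. Then $G_k$ is the mean of $Y_k$ given the past and $s_1^k$. By (a), $\sum_kY_k/\beta^2\to\Gamma$ in probability.

Let $T$ be the largest $k\le K$ with $\sum_{j\le k}G_j\le(\Gamma+1)\beta^2$. The event $\{k\le T\}$ is determined by the past and $s_1^k$, so
$$\mathbb E\Big(\sum_{k\le T}(Y_k-G_k)\Big)^2\le H^2(\Gamma+1)\beta^2.$$
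On $\{T<K\}$ we have $\sum_kY_k\ge(\Gamma+1)\beta^2-H-O_P(\beta)$, so this event has vanishing probability. This proves (4).

If $\beta^2\ge2H^3\log K$, Lemma B.2 shows that $\mathcal E^c$ contributes $O(1)$ to $\mathbb E\sum_kY_k$. On $\mathcal E$, the ratio $\sum_kY_k/\beta^2$ is bounded by Lemma 4.1(c). Bounded convergence gives the claim about expectations.

For (c), take $L=K$. The active pairs form the optimal support, and each active state has exactly one active action. Condition (L1) then determines $n_x(1)$ to be the optimal visiting probability. Lemma 4.3(a) finishes the proof. ∎

## D Proof of Theorem 3.3

**Part (a).** Work on $\mathcal E$, which has probability at least $1-p$. Put $\mathcal R=\sum_x\Delta_xN_x$, $\Delta_h^k=\Delta_{x_h^k}$, and $u_h^k=(V^k-V^*)(s_h^k)\ge0$.

Define weights forward in $h$, starting from $\tilde W_1^k=0$. Set
$$W_h^k=\max\{\tilde W_h^k,\ \mathbb I[\Delta_h^k>0]\}.$$
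If episode $k$ makes the $i$-th visit to $x=x_h^k$, set
$$\tilde W_{h+1}^k=\sum_{N=i}^{N_x-1}\eta_i^NW_h^{k_{N+1}}.$$
Lemma B.1 gives $\|\tilde W_{h+1}\|_\infty\le(1+1/H)\|W_h\|_\infty$ and $\|\tilde W_{h+1}\|_1\le\|W_h\|_1$. Hence $\|W_h\|_\infty\le3$. Also $\|W_h\|_1$ is at most the total number of suboptimal steps, which is at most $\mathcal R/\Delta_{\min}$.

Let $m_x$ be the total weight of the visits to $x$. Weights bounded by 3, with total at most $m_x$, satisfy $\sum_{N\ge1}W_h^{k_{N+1}}/\sqrt N\le2\sqrt{3m_x}$. Multiply (9) by $W_h^k$, apply (6), and sum over $k$. This gives
$$\sum_kW_h^k(u_h^k+\Delta_h^k)\le3SA\Lambda+6\sqrt3\,\beta\sum_{x\text{ at step }h}\sqrt{m_x}+\sum_k\tilde W_{h+1}^ku_{h+1}^k.$$
Now sum over $h$. Since $\tilde W_h\le W_h$, $u\ge0$ and $u_{H+1}=0$, the terms involving $u$ can be dropped. Since $W_h^k\ge1$ at suboptimal steps,
$$\mathcal R\le3SAH\Lambda+6\sqrt3\,\beta\sum_x\sqrt{m_x}.$$

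We have $m_x\le3N_x$ and $\sum_xm_x\le H\mathcal R/\Delta_{\min}$. By the Cauchy–Schwarz inequality,
$$\sum_{\Delta_x>0}\sqrt{m_x}\le\Big(3\mathcal R\sum_{\Delta_x>0}\frac1{\Delta_x}\Big)^{1/2},\qquad\sum_{x\in Z_{\rm opt}}\sqrt{m_x}\le\Big(\frac{H|Z_{\rm opt}|\mathcal R}{\Delta_{\min}}\Big)^{1/2}.$$
Solving for $\mathcal R$ proves the bound. Dividing by $\beta^2$ and letting $K\to\infty$ gives the bound on $\Gamma$.

**Part (b).** Take a single initial state and make every transition uniform over the next step's states. All rewards after step 1 equal 1. All rewards at step 1 equal $1-\Delta/2$, except at one pair $x$ of the initial state, where the reward is $1-3\Delta/2$.

The cap at the initial state is $\Delta/2$, and the caps at later steps are at least 1. By symmetry and uniqueness, the states at step $h\ge2$ share a value $v_h(t)$.

Suppose $x$ is numbered first. Consider any $t$ with $q_x(t)\le\Delta/2$. By (3), $v_2(t)\le3\Delta/2<1$. Each state at step $h\ge2$ has an action with count at most $t/(SA)$. If $v_h(t)<1$, then (L2) and (3) give
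$$v_h(t)\ge\sqrt{SA/t}+v_{h+1}(t).$$
By induction, $3\Delta/2\ge(H-1)\sqrt{SA/t}$, which means
$$t\ge t_1:=\frac{4(H-1)^2SA}{9\Delta^2}.$$
By (L3), no other action at the initial state has a positive count before $t_1$. Thus $n_x(\infty)\ge t_1$ and $\Gamma\ge\Delta t_1$.

Suppose instead that $x$ is numbered last. Whenever $n_x(t)>0$, condition (L3) and inequality (3), applied to action 1, give $v_2(t)\le\Delta/2$. Then (2) gives $0\le q_x\le-\Delta/2+\rho/\sqrt{n_x}$. Since $\rho\le6/5$, we obtain $\Gamma\le4\rho^2/\Delta\le6/\Delta$. ∎

## E Proof of Theorem 3.4

### E.1 Proof of Lemma 5.1

Every episode that visits $x$ contains a pair with gap at least $g_x$. Lemma 4.1(c) and $N_x\le K$ therefore give $N_x\le CL_x$ on $\mathcal G$.

The quantity $\sqrt Lg_x/\beta$ is bounded, so $x$ is active in every scaled sequence with this scale. A sequence of outcomes in $\mathcal G$ with $N_x/L\to0$ would then contradict Lemma 4.3(a,c). This proves (a).

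If (b) failed, there would be two sequences of outcomes that agree for $\lfloor t_0L\rfloor$ episodes and whose final counts differ by at least a fixed multiple of $L$. By Lemma 4.3, both converge to solutions along a common subsequence. These solutions agree on $(0,t_0]$, so they coincide by Lemma 4.4. By Lemma 4.3(a), the two rescaled counts have the same limit, which is finite by (a). This is a contradiction. ∎

### E.2 Proof of Part (a)

It suffices to prove convergence along a further subsequence of any given subsequence. We may therefore partition $\mathcal Y$ into groups with scales $L_1\ll\dots\ll L_m$, where $L_x\asymp L_j$ in group $j$. Take one constant $b$ from Lemma 5.1 for all pairs. Fix $t_0\in(0,b)$ and put $\ell_j=\lfloor t_0L_j\rfloor$. Write $f_{x,i}=f_x(R_{x,i},S_{x,i})$, and let $Z_x$ be the standardized sum in the theorem.

For each $j$, construct an auxiliary run. It uses the original initial states and the first $\ell_j$ entries of every stack, followed by fresh independent entries. It has the same law as the original run and agrees with it for $\ell_j$ episodes.

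For $x$ in group $j$, let $\tilde N_x$ be its final count in this auxiliary run, clipped to the integers in $[bL_j,L_j/b]$. Lemmas 5.1 and B.2 give $(N_x-\tilde N_x)/L_j\to0$ in probability.

The process $u\mapsto L_j^{-1/2}\sum_{i\le uL_j}f_{x,i}$ is asymptotically equicontinuous on $[0,1/b]$, by Donsker's theorem for uniformly bounded arrays. Therefore
$$Z_x=\tilde N_x^{-1/2}\sum_{i\le\tilde N_x}f_{x,i}+o_P(1). \tag{14}$$
Define
$$Z_x'=(\tilde N_x-\ell_j)^{-1/2}\sum_{\ell_j<i\le\tilde N_x}f_{x,i}.$$

Let $\mathcal F_j$ be generated by the initial states, all fresh entries, and the original entries of index at most $\ell_j$. The counts $\tilde N_x$ of group $j$ are $\mathcal F_j$-measurable. For large $K$, so are the variables $Z_y'$ of all lower groups, because $L_{j-1}/b\le\ell_j$.

Given $\mathcal F_j$, the variables $Z'_x$ of group $j$ are independent. Each is a standardized sum of at least $(b-t_0)L_j$ bounded i.i.d. terms. Their conditional characteristic function therefore converges to that of a standard normal vector, uniformly over the conditioning and over bounded arguments. Conditioning successively on $\mathcal F_m,\dots,\mathcal F_1$ gives $(Z_x')\Rightarrow\mathcal N(0,I)$.

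The main term of (14) equals
$$\sqrt{1-\ell_j/\tilde N_x}\;Z_x'+\tilde N_x^{-1/2}\sum_{i\le\ell_j}f_{x,i}.$$
Its $L^2$ distance from $Z_x'$ is at most $2\sqrt{t_0/b}$. Letting $K\to\infty$ and then $t_0\to0$ proves (a). ∎

### E.3 Proof of Part (b)

Pass to a subsequence on which $\mathcal X=\{x:d_x>0\}$ and $\mathcal Y=\{x\in\mathcal X:\sigma_x>0\}$ are constant. For $x\in\mathcal Y$, apply the construction above with
$$f_x=\big(R+V^\pi(S')-Q_x^\pi\big)/\sigma_x,$$
which is bounded by $H/\kappa$.

On $\mathcal G$, Lemma 5.1 bounds every count in $\mathcal X$ below by a constant multiple of $\beta^2$. The empirical transitions at these pairs are then within $O(\varepsilon)$ of the true ones and are supported on true successors. So the empirical process under $\pi$ stays in $\mathcal X$, and $\hat d_x/d_x\to1$ there.

Subtracting the two Bellman equations and unrolling gives
$$\hat V^\pi(s_0)-V^\pi(s_0)=\sum_{x\in\mathcal Y}\hat d_x\sigma_xZ_x/\sqrt{N_x}. \tag{15}$$
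Pairs with $\sigma_x=0$ contribute nothing, since their Bellman residuals vanish almost surely.

Put ${\rm se}^2=\sum_{x\in\mathcal Y}d_x^2\sigma_x^2/N_x$ and $\lambda_x=d_x\sigma_x/({\rm se}\sqrt{N_x})$. Dividing (15) by ${\rm se}$ gives $\sum_x\lambda_xZ_x+o_P(1)$.

Since $d_x\sigma_x\in[\kappa^2,H]$, the coefficients $\lambda_x$ outside group 1 tend to zero in probability. Within group 1, they differ by $o_P(1)$ from the coordinates of the unit vector $\tilde\lambda$ proportional to $(d_x\sigma_x/\sqrt{\tilde N_x})_x$. This vector is $\mathcal F_1$-measurable. The conditional limit in Section E.2 therefore gives $\sum_x\tilde\lambda_xZ_x'\Rightarrow\mathcal N(0,1)$. Letting $t_0\to0$ as before proves (5) with ${\rm se}$ in place of $\widehat{\rm se}$.

It remains to compare the two standard errors. Let $\tilde\sigma_x$ be the empirical standard deviation of $R+V^\pi(S')$ at $x$. It is zero if $\sigma_x=0$. Otherwise $\tilde\sigma_x/\sigma_x\to1$ in probability, by Hoeffding's inequality for the first two moments and a union bound over all large sample sizes.

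The identity (15), started from any successor of a pair in $\mathcal X$, shows that $|\hat V^\pi-V^\pi|=O_P({\rm se})$ at those states. Hence $|\hat\sigma_x-\tilde\sigma_x|=O_P({\rm se})$. Replacing $\tilde\sigma_x$ by $\hat\sigma_x$ thus changes the standard error by at most
$$O_P({\rm se})\sum_{x\in\mathcal X}N_x^{-1/2}=o_P({\rm se}).$$
Therefore $\widehat{\rm se}/{\rm se}\to1$ in probability, and Slutsky's lemma gives (5). ∎
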